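# Merge-Stable Graph Clustering: The Gap Between Splitting and Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster has expansion α if every split of it into parts P and Q cuts weight at least α·min{|P|,|Q|}. The incremental algorithm of Saha and Mitra aims for this guarantee, and merges two clusters when the weight between them is large. We ask whether every weighted graph has a clustering that calls for neither a split nor a merge. Its clusters should have expansion α, and any two of them, S and T, should be joined by weight at most ρα·min{|S|,|T|}.

For graphs on n ≥ 5 vertices, we show that the best possible ρ is **½ log₂ n, up to an additive error below 3/4**. We then show that a bound on the *total* inter-cluster weight, available in all induced subgraphs, yields a bound for *every pair* of clusters with only a constant-factor loss. This gives polynomial-time algorithms with ρ = O(log n log log n) in general graphs, and with ρ = h^{O(h)} in graphs without a K_h minor. The algorithms handle insertions and deletions in polynomial time per update. Starting from the empty graph, updates of total weight W make vertices change cluster O(W/α) times in all.

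## 1 Introduction

A bi-criteria measure of clustering quality combines a lower bound on connectivity inside clusters with an upper bound on connectivity between them. The first is usually imposed on every cut of every cluster, while the second is an average. Kannan, Vempala and Vetta [9] bound the total inter-cluster weight. Flake, Tarjan and Tsioutsiouliklis [6] bound the weight leaving a cluster per vertex outside it. Under either measure, two small clusters can be attached to each other far more strongly than the parts of one cluster are required to be. We determine how far this can be avoided.

### 1.1 Previous Work on Graph Clustering

Recursive sparse cuts give clusters of expansion α with total inter-cluster weight O(αn log n); see [9]. The hypercube shows that this logarithmic overhead is necessary [1]. In polynomial time, overhead log^{1+o(1)} n was obtained in [3], and Anand [2] improved it to O(log n log log n). For minor-free graphs, Chang [4] obtains overhead logarithmic in the maximum degree and in the inverse of the fraction of edges cut.

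All these bounds concern totals, and they do not settle the question for pairs. For example, a uniformly weighted hypercube admits ρ = 1, using either singletons or one cluster.

Guarantees for individual clusters are known under a spectral gap assumption [12], or with an expansion parameter that depends on the cluster [7]. Closest in spirit is the Leiden algorithm [15], whose limiting partitions resist both splitting and merging. It divides a cut by the *product* of the two sizes, for which a quadratic potential gives the same threshold in both directions. We show that equal thresholds are impossible when one divides by the smaller size.

### 1.2 Merging in Incremental Graph Clustering

Saha and Mitra [13] proposed to maintain the guarantees of [6] by merging and by local reclustering. Their Condition 2 merges two clusters joined by weight at least α|V|/2. Their analysis notes that this weight, divided by the smaller cluster size, is at least α. Thus the ratio that governs splits is also used to justify merges.

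Görke, Hartmann and Wagner [8] found the update procedure of [13] to be incorrect and gave a correct algorithm for cut clustering. The merge rule still leaves a question. A merge can force a split, which can call for another merge. *Is there always a clustering at which this process can stop, and how far apart must the two thresholds be?* We have not found this question in the literature.

### 1.3 Contribution

- For weighted graphs on n ≥ 5 vertices, the best ratio between the thresholds lies between ½⌊log₂(n−1)⌋ and ½ log₂(en). The upper bound is existential, and it also covers merges of many clusters at once (Theorem 1).
- We reduce the construction of stable clusterings to ordinary flow-expander decomposition of induced subgraphs, losing a constant factor. The reduction also works under updates, with few changes of membership (Theorem 2).
- In polynomial time we obtain ratio O(log n log log n) in general graphs, and h^{O(h)} in K_h-minor-free graphs with arbitrary weights. Hence a minor-closed class has bounded ratio exactly when it is not the class of all graphs (Theorem 3).

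The results are theoretical. Update times are polynomial in the size of the whole graph, and we claim no bound in terms of cluster size alone.

### 1.4 Organization

Section 2 defines stability, and Section 3 proves the tight bound. Section 4 gives the incremental algorithm. Section 5 supplies the decompositions it needs, and Section 6 concludes.

## 2 Stable Clusterings

### 2.1 Preliminaries

Let G = (V,E) be undirected, with n vertices and positive edge weights w. In algorithmic statements, α and the weights are rational. Logarithms are to base 2.

For disjoint sets A and B, let c(A,B) be the weight between them. For a family F of disjoint sets, let c(F) be the total weight between different members, and let ‖F‖ be the size of their union.

A set S has *expansion α* if c(P,Q) ≥ α·min{|P|,|Q|} for every partition S = P ∪ Q. An *α-clustering* is a partition of V into such sets. Its clusters are connected.

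We call S an *α-flow-expander* if α/|S| units can be routed simultaneously between every ordered pair of its vertices, inside G[S], with the weights as capacities. This can be tested by linear programming. It implies expansion α, because c(P,Q) ≥ 2α|P||Q|/|S|.

More generally, let μ be a nonnegative measure on a vertex set Y, with total M > 0. Suppose the demands rμ(x)μ(y)/M, over ordered pairs, cannot be routed in G[Y]. Linear programming duality gives a pseudometric d on Y with

$$W_d:=\sum_{xy\in E(G[Y])}w(x,y)\,d(x,y)\;<\;\frac rM\sum_{x,y\in Y}\mu(x)\mu(y)\,d(x,y).$$

We call d an *obstruction at rate r*. The next lemma is the sweep argument of Leighton and Rao [11].

**Lemma 1.** *Let d be an obstruction at rate r, let z ∈ Y, and let B = {x : d(x,z) ≤ W_d/(4rM)}. One can find in polynomial time a set Z ⊆ Y − B with c(Z,Y−Z) < 4rμ(Z).*

*Proof.* Put g(x) = max{0, d(x,z) − W_d/(4rM)}. By the triangle inequality,

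$$W_d<2r\sum_x\mu(x)d(x,z)\le W_d/2+2r\sum_x\mu(x)g(x).$$

The level sets Z_θ = {x : g(x) > θ} therefore satisfy

$$\int_0^\infty c(Z_\theta,Y-Z_\theta)\,d\theta\;\le\; W_d\;<\;4r\int_0^\infty\mu(Z_\theta)\,d\theta .$$

One of them is the required set. □

### 2.2 Clustering Quality

**Definition 1.** An α-clustering is **ρ-stable** if any two clusters satisfy

$$c(S,T)\le\rho\alpha\min\{|S|,|T|\}.$$

It is **strongly ρ-stable** if every family F of clusters and every T ∈ F satisfy

$$c(F)\le\rho\alpha\,(\|F\|-|T|).$$

Strong stability implies stability. Taking F to be the whole clustering shows that it also implies both classical inter-cluster conditions, with ρα in place of α. The total inter-cluster weight is at most ραn, and c(T,V−T) ≤ ρα|V−T| for each cluster T.

### 2.3 Cut Clustering and Merging

Neither operation used in [13] gives stability by itself.

Each cluster of [6] minimizes c(S,V−S) + α|S| among the sets containing some vertex. Take a path on n = 10k vertices with all weights kα. Every such minimizer is a singleton or an end segment with at most k+1 vertices. The two middle vertices are therefore singleton clusters, and stability would require ρ ≥ n/10.

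Next take two stars with s vertices each and spokes of weight 2α. Join a leaf of one to a leaf of the other with weight 2αs. The merge rule applies, but the union has a cut of weight 2α whose smaller side has s−1 vertices. For s > 3, merging destroys the expansion guarantee.

## 3 The Gap in General Graphs

**Theorem 1.** *Let n ≥ 5 and α > 0.*

*(a) Every weighted graph on n vertices has a strongly ½ log(en)-stable α-clustering. It can be chosen so that also 2c(S,T) ≤ α(|S|+|T|) for any two clusters.*

*(b) Some weighted graph with n vertices and O(n log n) edges has no ρ-stable α-clustering for any ρ < ½⌊log(n−1)⌋.*

Both bounds are within 3/4 of ½ log n.

### 3.1 Intuition

The usual analysis of recursive sparse cuts charges each cut to a decrease of Σ|S| log|S|. If we make this charge part of an objective function, an optimum resists merges as well as splits.

For the lower bound, we build a graph in which only the cluster of one special vertex can be nontrivial. Stability forces that cluster to absorb the other vertices one at a time, as in bootstrap percolation, until it no longer expands. Other clusters are excluded by a variant of the standard coordinate-cut argument for the hypercube.

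### 3.2 Proof of the Upper Bound

Choose a partition 𝒞 of V that minimizes

$$c(\mathcal C)+\frac\alpha2\sum_{S\in\mathcal C}|S|\log|S|.$$

Let H be the binary entropy function. Suppose a cluster is split into P and Q, of sizes p ≤ q. The objective cannot decrease, and H(x) ≥ 2x on [0,½]. Hence

$$c(P,Q)\ge\frac\alpha2(p+q)\,H\!\left(\frac p{p+q}\right)\ge\alpha p .$$

So 𝒞 is an α-clustering.

Merging a family F cannot decrease the objective either. With N = ‖F‖, this gives

$$c(F)\le\frac\alpha2\sum_{S\in F}|S|\log\frac N{|S|}.$$

Fix T ∈ F and put m = N − |T|. The members other than T contribute at most m log N to the sum. The member T contributes |T| log(1+m/|T|) ≤ m log e. This proves strong stability. When F has two members, the sum is at most N because H ≤ 1. This proves the remaining assertion. □

### 3.3 Proof of the Lower Bound

By scaling, assume α = 1. Put

$$k=\lfloor\log(n-1)\rfloor-1\ge1,\qquad q=2^k,\qquad \omega=\frac12-\frac1{4kq}.$$

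The graph consists of a vertex u, two copies of {0,…,q−1}, and n−2q−1 isolated vertices.

Within each copy, join x and y with weight ω whenever |x−y| is one of 1, 2, 4, …. Let b(x) ≤ k be the number of neighbors of x that are smaller than x. Join x to u with the positive weight (k+1)/2 − ωb(x). Thus

(∗) each x has total weight exactly (k+1)/2 to u and the smaller vertices of its copy.

**Lemma 2.** *In any 1-clustering of this graph, every cluster that avoids u is a singleton.*

*Proof.* Suppose S avoids u and has at least two vertices. Since S is connected, it lies in one copy. Let j be the lowest binary position at which its members do not all agree. Split S into P and Q according to that bit.

All members of S are congruent modulo 2^j, so no two differ by a smaller power of two. Two numbers that differ by a larger power of two agree in bit j. Every edge between P and Q therefore has difference exactly 2^j, and each vertex meets at most two such edges. Hence c(P,Q) ≤ 2ω·min{|P|,|Q|} < min{|P|,|Q|}, a contradiction. □

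Now suppose a 1-clustering is ρ-stable with ρ < (k+1)/2. Let R be the cluster of u. If some copy is not contained in R, let x be its smallest vertex outside R. By Lemma 2, {x} is a cluster. By (∗), c({x},R) ≥ (k+1)/2 > ρ, which violates stability. So R consists of u and both copies.

Each copy has Σ_{j<k}(q−2^j) = (k−1)q+1 edges. Its total weight to u is therefore

$$\frac{(k+1)q}2-\omega\bigl((k-1)q+1\bigr)=q-\frac12+\frac{(k-1)q+1}{4kq}<q .$$

Removing that copy splits R into parts of sizes q and q+1 at cost less than q. This contradicts the expansion of R and completes the proof of Theorem 1. □

## 4 Incremental Stable Clustering

### 4.1 Intuition

The objective of Section 3.2 gives no efficient algorithm. It also charges about log n for adding one vertex to a large cluster, however simple the graph is.

We instead charge a cluster for the demand that it *fails to route*. Attaching m vertices raises this quantity by at most 2m, whatever the size of the cluster. If a cluster expands poorly, then some part of it routes little, and decomposing that part afresh recovers more than it costs.

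### 4.2 Algorithm

Scale the weights so that α = 1/64.

**Definition 2.** The **value** val(S) is the maximum of Σ_{x,y∈S} D(x,y) over demands 0 ≤ D(x,y) ≤ 1/|S| that can be routed simultaneously in G[S]. Pairs are ordered, and pairs with x = y use no capacity.

The value is computable by linear programming. It is at most |S|, with equality exactly when S is a 1-flow-expander.

**Definition 3.** For β ≥ 1, a **β-decomposer** for G is a polynomial-time procedure that, given U ⊆ V, returns a partition 𝒟(U) of U with

$$c(\mathcal D(U))\le\beta|U|\qquad\text{and}\qquad\sum_{S\in\mathcal D(U)}\operatorname{val}(S)\ge\tfrac78|U| .$$

Put K = 16β. The static algorithm applies the procedure of Figure 1 to 𝒟(V).

```
STABILIZE(𝒞)
begin
  Repeat
    If c(F) > 3K(‖F‖ − |T|) for some T ∈ F ⊆ 𝒞      (CONDITION 1)
        Replace the members of F by their union
    Else if val(S) ≤ 3|S|/4 for some S ∈ 𝒞           (CONDITION 2)
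        Replace S by the parts of 𝒟(S)
    Else if some S ∈ 𝒞 is not an α-flow-expander     (CONDITION 3)
        Find P ⊂ S as in Lemma 3
        Replace S by S − P and the parts of 𝒟(P)
    Else Return 𝒞
end
```

**Figure 1. Restoring stability**

Updates are handled as follows.

1. **Edge insertion or deletion.** Change the weight and call STABILIZE. If an inserted edge joins two clusters, test Condition 1 on that pair first.
2. **Vertex insertion.** Add an isolated vertex as a singleton cluster, and then insert its edges.
3. **Vertex deletion.** Delete its edges. It is then a singleton cluster and can be removed.

Clusters carry labels, and a *relocation* is a change of one vertex's label. Under Condition 1 the union keeps the label of T. Under Condition 3 the set S−P keeps the label of S. The three moves thus relocate at most ‖F‖−|T|, |S| and |P| vertices, respectively. We call this number the *size* of the move.

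**Theorem 2.** *Given a β-decomposer, the algorithm computes in polynomial time a strongly ρ-stable α-clustering with ρ = 3072β. All its clusters are α-flow-expanders.*

*Suppose further that the graph starts empty and has a β-decomposer at all times. Then such a clustering is maintained in polynomial time per update. If the inserted and deleted weights total W⁺ and W⁻, the number of relocations is at most*

$$\frac{48\,W^+}{\rho\alpha}+\frac{W^-}{4\alpha}.$$

Conversely, a strongly stable partition into flow-expanders is itself a decomposition of small total weight. So the two tasks are equivalent up to constant factors on any class closed under induced subgraphs and rescaling of weights.

### 4.3 Time Complexity and Relocations

We use the nonnegative potential

$$\Phi(\mathcal C)=c(\mathcal C)+K\sum_{S\in\mathcal C}\bigl(|S|-\operatorname{val}(S)\bigr).$$

Lemma 4 below shows that every move lowers Φ by at least β times its size, and hence by at least β.

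Each move takes polynomial time. For fixed T, Condition 1 asks for the maximum of the supermodular function c(F) − 3K(‖F‖−|T|) over F ∋ T, which is a minimum-cut problem. The other two conditions are tested by linear programs.

Initially Φ(𝒟(V)) ≤ βn + Kn/8 = 3βn, so the static algorithm makes at most 3n moves.

Before an update, Condition 1 fails, so c(𝒞) ≤ 3Kn. After the update and the initial test of the affected pair, c(𝒞) ≤ 6Kn. Hence Φ ≤ 7Kn, and the update causes O(n) moves.

Inserting weight w raises Φ by at most w. Deleting weight w destroys at most w units of flow, so it raises Φ by at most Kw. Isolated singletons contribute nothing. The number of relocations is therefore at most (W⁺+KW⁻)/β. With α = 1/64 and ρ = 3072β, this is the bound in Theorem 2.

For constant ρ, the bound is optimal up to a constant factor. Take two stars on s vertices each, with spokes of weight 2ραs. Repeatedly insert and delete an edge of the same weight between them. A ρ-stable clustering cannot cut any of these edges, so its clusters are the connected components. Each update therefore forces s relocations, one per 2ρα units of weight.

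### 4.4 Proof of Clustering Quality

**Lemma 3.** *Suppose val(S) > 3|S|/4 and S is not a (1/64)-flow-expander. One can find in polynomial time a set P ⊂ S with 0 < |P| < |S|/2 and c(P,S−P) < |P|/16.*

*Proof.* Put N = |S|, and take an obstruction d at rate 1/64 for the counting measure on S. A demand D attaining val(S) is routable, so Σ D(x,y)d(x,y) ≤ W_d.

Pairs at distance greater than 16W_d/N therefore carry at most N/16 units, and the remaining pairs carry more than 11N/16. Each pair carries at most 1/N, so more than N²/2 ordered pairs are within that distance. Some ball of radius 16W_d/N thus contains more than N/2 vertices. Apply Lemma 1 to this ball. □

**Lemma 4.** *Every move lowers Φ by at least β times its size.*

*Proof.* CONDITION 1. Put m = ‖F‖−|T|, and let U be the union of F. An optimal demand for T, multiplied by |T|/(|T|+m), is feasible for U. Since val(T) ≤ |T|, we get val(U) ≥ val(T) − m. Hence

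$$|U|-\operatorname{val}(U)\le|T|-\operatorname{val}(T)+2m .$$

The potential changes by at most −c(F) + 2Km < −Km.

CONDITION 2. The inter-cluster weight rises by at most β|S|, and the total value rises by at least |S|/8. The potential changes by at most β|S| − K|S|/8 = −β|S|.

CONDITION 3. Put a = c(P,S−P) < |P|/16, and decompose an optimal flow for S into paths. Paths that cross the cut carry at most a. Paths inside P carry at most |P|²/|S| ≤ |P|/2. Paths inside S−P route a feasible demand for S−P, because 1/|S| ≤ 1/|S−P|. Therefore

$$\operatorname{val}(S)\le\operatorname{val}(S-P)+a+|P|/2 .$$

The potential changes by at most

$$a+\beta|P|+K\Bigl(a+\tfrac12|P|-\tfrac78|P|\Bigr)\le K|P|\Bigl(\tfrac3{16}-\tfrac38\Bigr)=-3\beta|P| .\qquad\square$$

When the algorithm stops, every cluster is an α-flow-expander. Every T ∈ F ⊆ 𝒞 satisfies c(F) ≤ 48β(‖F‖−|T|), and 48β = ρα. Theorem 2 follows. □

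## 5 General and Minor-Free Graphs

**Theorem 3.** *For arbitrary positive rational weights and α, the conclusions of Theorem 2 hold with*

*(a) ρ = O(log n log log n), if the graph always has at most n vertices;*

*(b) ρ = O((128h)^h), if the graph never contains a K_h minor, where h ≥ 3.*

Every proper minor-closed class excludes some K_h. Together with Theorem 1(b), this proves the dichotomy stated in Section 1.3. It remains to construct the two decomposers.

### 5.1 General Graphs

We use the following theorem of Anand [2, Theorem 1.4], with flow expansion defined as in [3].

*Given an unweighted graph with m edges and a rational 0 < φ ≤ 1, one can delete O(φm log m log log m) edges in polynomial time so that the following holds in each remaining component. Every demand whose total at each vertex is at most that vertex's degree can be routed with congestion 1/φ.*

Given U, put N = |U| and M = max{N,M₀}, where M₀ is a large constant. Replace each edge e of G[U] by min{⌊Mw(e)⌋, M⁴} paths of length two. Attach L = M⁶ leaves to every vertex of U. The resulting unweighted graph has at most 2NL edges.

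Apply the theorem with φ = 4M/L. It deletes O(MN log M log log M) edges, which is less than M⁴ ≤ L/2. Let 𝒟(U) be the partition that the components induce on U.

An edge e between different parts has lost all its paths. So it had fewer than M⁴ paths, and Mw(e) is less than their number plus one. Summing over these edges gives c(𝒟(U)) = O(N log M log log M).

Every vertex of U keeps degree at least L/2. In a part S, we can therefore route L/(2|S|) between each unordered pair with congestion L/(4M). Scaling by 4/L routes 2/|S| between each unordered pair with congestion 1/M. This flow respects the weights of G[S], so val(S) = |S|. Part (a) follows. □

### 5.2 Minor-Free Graphs

We first cut off pieces whose vertices can send flow to a connected set outside the piece. Chekuri, Khanna and Shepherd [5] use a similar step in planar graphs. We repeat this step h times to build a K_{h,h} minor, following the pattern that Klein, Plotkin and Rao [10] use for distances.

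**Lemma 5.** *Let R be a connected vertex set and let a > 0. In polynomial time, R can be partitioned into connected parts, cutting weight at most a|R|, so that:*

1. *in one part, called the last part, all vertices can simultaneously send a units each, inside the part, to one vertex;*
2. *every other part X has a connected set O ⊆ R−X such that all vertices of X can simultaneously send a units each, inside X, to vertices adjacent to O.*

*Proof.* Fix u ∈ R. Call Y ⊆ R−{u} *sparse* if c(Y,R−Y) < a|Y|. A minimum cut finds a sparse subset of any given set, if one exists. If there is no sparse set, the max-flow min-cut theorem shows that R can be the last part.

Otherwise take a sparse set Y. Passing to a component, we may assume that Y is connected. Let O be the component of R−Y containing u, and put X = R−O. Then X is connected. It is also sparse, because it contains Y and every edge from X to O starts in Y.

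Choose v ∈ X adjacent to O. If X−{v} has a sparse subset, repeat the construction with that subset. The new O contains the old O and v, so X shrinks.

Eventually X−{v} has no sparse subset. By max-flow min-cut, its vertices can send a units each to O ∪ {v}. Stop every flow path at its first vertex adjacent to O, and give v the trivial path. These paths lie in X.

Output X and continue with O in place of R. Each output part X costs less than a|X|. □

**The decomposer.** Given U, put N = |U|, B = 128h, and a_i = B^{h+1−i} for 1 ≤ i ≤ h. Start from the components of G[U]. In round i, apply Lemma 5 with a = a_i to every part that is not frozen, and freeze each resulting last part. Call the parts after round h *cells*.

Give each vertex x a unit interval of *tokens*, rooted at x. In each round that involves x, divide its tokens among its flow paths in proportion to their flow. The tokens whose round-i path uses an edge e then have measure at most w(e)/a_i.

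The *trace* of a token is the union of its paths. It is a connected subgraph containing the root. If we assign tokens by subintervals, there are only polynomially many traces. The tokens whose traces use e have measure at most κw(e), where

$$\kappa=\sum_i 1/a_i\le 1/(64h).$$

A token is *alive* if its trace lies inside its current part.

**Lemma 6.** *No cell contains h alive tokens with pairwise vertex-disjoint traces.*

*Proof.* In a frozen cell, all traces share a vertex. Any other cell arises from a chain X₀ ⊃ X₁ ⊃ … ⊃ X_h, with connected sets O_i ⊆ X_{i−1}−X_i from Lemma 5. These sets are pairwise disjoint and avoid the cell X_h. Every alive trace in the cell is adjacent to every O_i. So h disjoint traces would give a K_{h,h} minor, and hence a K_h minor. □

We now refine each cell. For a current part Y, let μ(x) ≤ 1 be the measure of the alive tokens rooted at x, and put M = μ(Y). If M = 0, or if the demands μ(x)μ(y)/M are routable in G[Y], keep Y. Otherwise split Y by the next lemma, update μ, and continue.

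**Lemma 7.** *If these demands are not routable, one can find in polynomial time a cut of Y, of weight less than 4M, that leaves alive tokens on both sides.*

*Proof.* Take an obstruction d at rate 1. Define the length of a trace as the sum of d over its edges. The alive tokens have average trace length at most κW_d/M. Call a trace *short* if its length is at most Δ = 2κW_d/M. The alive tokens with short traces have measure at least M/2.

A maximal disjoint family of short alive traces has fewer than h members, by Lemma 6. Some member therefore meets the short traces of tokens of measure at least M/(2h). Their roots lie within distance 2Δ ≤ W_d/(4M) of its root.

Apply Lemma 1 at that root. It gives a set Z with

$$c(Z,Y-Z)<4\mu(Z)\le 4M,\qquad \mu(Y-Z)\ge M/(2h).$$

In particular, c(Z,Y−Z) < 8h·min{μ(Z), μ(Y−Z)}. The cut kills tokens of measure at most κ·c(Z,Y−Z), which is less than this minimum. Both sides therefore keep alive tokens. □

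By Lemmas 6 and 7, each cell is split fewer than h times. The refinement thus cuts total weight at most 4hN. Let 𝒟(U) be the final partition. Then

$$c(\mathcal D(U))\le\Bigl(\sum_i a_i+4h\Bigr)N\le3(128h)^hN .$$

A token dies only if, for some i, an edge of its round-i path is cut after round i. For i < h, the weight cut after round i is at most 3a_{i+1}N. For i = h it is at most 4hN. The dead tokens therefore have measure at most

$$\Bigl(\frac{3(h-1)}B+\frac{4h}B\Bigr)N<\frac N{16}.$$

In each final part Y, the demand μ(x)μ(y)/|Y| is routable and is at most 1/|Y|. By the Cauchy–Schwarz inequality,

$$\sum_Y\operatorname{val}(Y)\ge\sum_Y\frac{\mu(Y)^2}{|Y|}\ge\Bigl(\frac{15}{16}\Bigr)^2N\ge\frac78N .$$

This is a 3(128h)^h-decomposer, which proves Theorem 3(b). □

## 6 Conclusion

When splits and merges are judged by the same expansion ratio, their thresholds must differ by a factor of ½ log₂ n − O(1) in the worst case, and a factor of ½ log₂ n + O(1) always suffices. Excluding a fixed minor makes the factor constant. For fixed h ≥ 3, stable clusterings of K_h-minor-free graphs can also be maintained with a worst-case number of relocations per unit of updated weight that is optimal up to a constant.

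Two gaps remain. Our polynomial-time bound for general graphs exceeds the existential one by a factor O(log log n). For K_h-minor-free graphs, Theorem 1 gives only the lower bound ½ log₂ h − O(1), against the upper bound h^{O(h)}.
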